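# Exact mixed symmetric cone linear complementarity models for monotone cubic and angle-bounded polynomial maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which nonlinear complementarity problems over symmetric cones can be rewritten exactly, for all constant terms at once, as monotone mixed symmetric cone linear complementarity problems. We prove that this is possible for three classes of maps that are monotone on the whole space: all polynomial maps of degree at most three, angle-bounded polynomial maps of any degree, and Lipschitz strongly monotone semialgebraic maps. One additional semidefinite block suffices. For cubic maps its order is bounded by a non-explicit function of the dimension alone. We also give a Lipschitz monotone semialgebraic map with no such reformulation. For strictly feasible problems in the three classes, a full Nesterov-Todd step method for linear problems applies.

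**Keywords:** Mixed symmetric cone linear complementarity problem; Monotone polynomial map; Semidefinite representation; Positive semidefinite rank.

## 1. Introduction

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with symmetric cone $\mathcal K$. For $F:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the symmetric cone nonlinear complementarity problem (SCNCP) asks for $x$ with

$$x\in\mathcal K,\qquad F(x)+q\in\mathcal K,\qquad \langle x,F(x)+q\rangle=0.\tag{1}$$

We call $F$ *monotone* if $\rho(x,y):=\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal V$.

The monotone mixed linear complementarity problem (MSLCP) over a symmetric cone $\mathcal C$ asks for $\xi,\eta\in\mathcal C$ and a free vector $y$ with

$$\binom{\eta}{0}=M\binom{\xi}{y}+\binom{q_1}{q_2},\qquad \xi\circ\eta=0,\tag{2}$$

where $M+M^T$ is positive semidefinite. Such a problem over $\mathcal C=\mathcal K\times\mathcal K'$ is a *linear model* of $F$ if the following holds for every $q$: when $q_1$ is replaced by $q_1+(q,0)$, the $\mathcal K$-components of the solutions $\xi$ of (2) are exactly the solutions of (1).

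Faybusovich [2] extended interior-point methods to Jordan algebras, and Lin and Yoshise [3] studied nonlinear mixed problems in that setting. Zangiabadi, Mansouri and Pirhaji [1] gave a full Nesterov-Todd (NT) step method for (2). They list the SCNCP among the problems covered by (2), but give no reformulation.

Nesterov and Nemirovskii [4, Section 7.4] and Juditsky and Nemirovski [5] developed calculus rules that build convex and conic representations of monotone operators from known ones. Existence theorems for conic representations have mainly concerned convex sets. Helton and Nie [6] assume sos-convexity, or compactness and positive curvature. Scheiderer [9] strengthened the second result, and he showed in [7] that some convex semialgebraic sets have no semidefinite representation. The arguments of [6] adapt to maps whose symmetrized Jacobian is a sum of squares, but that condition already fails for some monotone cubic maps [10].

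Our aim is the following theorem. As in [11], $F$ is *angle-bounded* with constant $\omega$ if $\langle F(x)-F(y),y-z\rangle\le\omega\rho(x,z)$ for all $x,y,z$. Gradients of convex functions satisfy this with $\omega=1$.

**Main Theorem.** *Let $F$ be monotone on $\mathcal V$, and suppose that one of the following holds:*

*(a) $F$ is a polynomial map of degree at most three;*

*(b) $F$ is an angle-bounded polynomial map of any degree;*

*(c) $F$ is semialgebraic, Lipschitz and strongly monotone.*

*Then $F$ has a linear model with $\mathcal K'=\mathbb S^m_+$ and $M$ skew-symmetric. In case (a), $m$ is bounded in terms of $n$ alone. In case (b), it is bounded in terms of $n$, the degree and $\omega$. Finite sums of such maps also have linear models.*

*On the other hand, some Lipschitz monotone semialgebraic map has no linear model, with $\mathcal K$ an orthant.*

Cases (b) and (c) follow from a general factorization theorem for kernels comparable to the square of a metric. Case (a) needs more. For example, $F(u,v)=(u+v^2,\,v^3/3)$ has

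$$\rho=\big(\Delta(u+v^2/2)\big)^2+(\Delta v)^4/12,$$

where $\Delta$ is the difference between the two points. This kernel vanishes to fourth order along parabolas, so $\sqrt\rho$ is not comparable to any metric.

Section 2 collects the tools. Section 3 reduces the existence of a linear model to a factorization of $\rho$ and gives the counterexample. Section 4 proves the factorizations and derives an iteration bound. Section 5 states what remains open.

## 2. Preliminaries

We identify $\mathcal V$ isometrically with $\mathbb R^n$. For $\xi,\eta$ in a symmetric cone, $\xi\circ\eta=0$ is equivalent to $\langle\xi,\eta\rangle=0$, and the multiplication operator $L(\eta)$ is positive semidefinite [12].

For polynomial $F$, let $J(x)$ be the symmetric part of the Jacobian. Write $J[v,w]=v^TJw$ and $J[v]=J[v,v]$. Then

$$\rho(x,y)=\int_0^1J(y+\tau h)[h]\,d\tau,\qquad h=x-y.\tag{3}$$

A *kernel* on $X\times Y$ is a finite sum $\sum a_i(x)b_i(y)$. Its *psd rank* is the least $m$ for which it equals $\langle A(x),B(y)\rangle$ with $A(x),B(y)\in\mathbb S^m_+$. The psd rank is finite exactly when the kernel is a sum of squares of kernels (*sos*). This follows from $\langle A,B\rangle=\|A^{1/2}B^{1/2}\|_F^2$ and $\langle a,b\rangle^2=\langle aa^T,bb^T\rangle$.

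**Fields.** The fields $K,R,R_i,\Omega$ are real closed and contain $\mathbb R$. We use Tarski's transfer principle, semialgebraic choice, amalgamation and the compactness theorem [13, 14]. Kernels *over $K$* have $K$-semialgebraic factors.

The letters $\varepsilon,c,C$ denote positive reals. We write $a\lesssim b$ if $|a|\le C|b|$ for some $C$, and $a\asymp b$ if also $b\lesssim a$. We write $a\ll b$, or $a=o(b)$, if $|a|\le\varepsilon|b|$ for all $\varepsilon$. An element $a\lesssim1$ is *bounded* and has a real standard part $\operatorname{st}a$. The valuation whose ring consists of the bounded elements is denoted by val. A *Hahn field* is a series field $\mathbb R((\Gamma))$ with $\Gamma$ divisible.

**Lemma 2.1** (Kaplansky [15]) *Every $K$ embeds in a Hahn field. Every real closed extension of $K=\mathbb R((\Gamma))$ embeds over $K$ in a Hahn field $R=\mathbb R((\Gamma'))$ with $\Gamma\subset\Gamma'$. A given $s>0$ with $\operatorname{val}s\notin\Gamma$ can be sent to a monomial.*

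Such a pair $K\subset R$ has three properties that we need.

* **(H1)** Splitting a series according to the cosets of $\Gamma$ is $K$-linear. By Gaussian elimination, every finite-dimensional $K$-subspace of $R$ has a basis whose valuations lie in distinct cosets.
* **(H2)** Let $\chi:\Gamma'\to\mathbb R$ be $\mathbb Q$-linear and vanish on $\Gamma$. Multiplying the monomial with exponent $\gamma$ by $e^{\chi(\gamma)}$ defines a $K$-automorphism of $R$.
* **(H3)** For a monomial $s$ as above, choose $\chi$ with $\chi(\operatorname{val}s)=1$. Multiplication by $\chi(\gamma)$ defines a $K$-derivation $\theta$ with $\theta s=s$, $\theta b\lesssim b$, and $\theta b\ll1$ for bounded $b$. Let $\zeta\ll1$ lie in an extension of $R$, which we embed in a Hahn field over $R$. The binomial series $\sigma=(1+\zeta)^\theta$ is then a $K$-embedding of $R$ with
$$\sigma s=(1+\zeta)s,\qquad \sigma b=b+\zeta\theta b+O(\zeta^2b).$$

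**Tensors.** For extensions $R_1,R_2$ of $K$, put $\mathcal A=R_1\otimes_KR_2$. Let $\Sigma$ be its set of sums of squares, and write $u\preceq v$ for $v-u\in\Sigma$.

An *amalgam* is a pair of $K$-embeddings of $R_1,R_2$ into one field $\Omega$. It evaluates the elements of $\mathcal A$. A relation holds *pointwise* if it holds in every amalgam. By compactness, a pointwise relation $f(x,y)\lesssim f'(x,y)$, with $f,f'$ semialgebraic over $K$ and $x,y$ tuples in $R_1,R_2$, holds with one constant on a product of $K$-semialgebraic sets $X\ni x$ and $Y\ni y$.

Let $\mathcal B$ be the span of the tensors $a\otimes b$ with $a,b$ bounded. Let $\mathfrak m$ be the span of those that also have an infinitesimal factor. Then $\mathcal B=\mathbb R\oplus\mathfrak m$. Lemma 2.2(iii) and Lemma 2.3(i) are versions of results of Scheiderer [8], who introduced tensor evaluation.

**Lemma 2.2** *(i) A kernel over $K$ that is bounded by a real constant can be written with factors bounded by a real constant.*

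*(ii) If $u\in\mathcal A$ is pointwise bounded, infinitesimal or zero, then $u\in\mathcal B$, $u\in\mathfrak m$ or $u=0$, respectively. If $a\otimes b\ne0$ is pointwise bounded, then $a\lesssim e$ and $b\lesssim1/e$ for some nonzero $e\in K$.*

*(iii) $\varepsilon+\mu\in\Sigma$ for all $\varepsilon$ and all $\mu\in\mathfrak m$.*

**Proof** Write the kernel as $\langle a(x),b(y)\rangle$ with minimal length $p$. The images of $a$ and $b$ span $K^p$, so $|\det(a(x_1),\dots,a(x_p))|$ has a supremum in $K$. Choose points attaining half of it. In the basis $a(x_j)$, the coordinates of $a(x)$ have absolute value at most $2$ by Cramer's rule. The dual coordinates of $b(y)$ are values of the kernel. This proves (i).

For (ii), write $u=\langle x,y\rangle$ with minimal length $p$. The sets $X\ni x$ and $Y\ni y$ given by compactness span $K^p$. The same change of basis gives bounded factors, and pointwise vanishing forces $p=0$.

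For (iii) it suffices to treat $\mu=a\otimes b$. Rescale by a real number so that $|a|,|b|\le\sqrt\varepsilon$. Then $\varepsilon+a\otimes b=\frac12\sum_\pm(\sqrt\varepsilon\pm a)\otimes(\sqrt\varepsilon\pm b)\in\Sigma$. ■

**Lemma 2.3** *(i) A kernel $k$ on $X\times Y$ is sos over $K$ if and only if $k(x,y)\in\Sigma$ for all $R_1,R_2$ and all $x\in X(R_1)$, $y\in Y(R_2)$. It is enough that this holds after enlarging $R_1,R_2$.*

*(ii) A kernel over $K$ that is sos over an extension of $K$ is sos over $K$.*

*(iii) Suppose that the members of a semialgebraic family of kernels are sos for all parameter values in all fields $K$. Then the real members have bounded psd rank.*

**Proof** Necessity in (i) follows from transfer and Lemma 2.2(ii). Conversely, an identity $k(x,y)=\sum f_l^2$ has the form $\sum_jP_j(x,u)\otimes Q_j(y,v)=0$, where $u,v$ list the factors of the $f_l$. It says that $P(x,u)\in E$ and $Q(y,v)\in E^\perp$ for a subspace $E$ defined over $K$.

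The existence of such $u$ and $v$ defines $K$-semialgebraic sets $X'\ni x$ and $Y'\ni y$. By semialgebraic choice, $k$ is sos on $X'\times Y'$. By compactness, finitely many of these rectangles cover $X\times Y$. Refine them to disjoint rectangles and add the certificates.

For fixed defining formulas, the validity of a certificate is a first-order condition on its parameters. Transfer gives (ii), and compactness gives (iii). ■

## 3. The linear model

The next lemma is an analogue for monotone maps of the factorization theorems of Yannakakis [16] and Gouveia, Parrilo and Thomas [17]. The accuracy measure in (4) is the dual gap of the variational inequality, as in [4, 5].

**Lemma 3.4** *A continuous monotone $F$ has a linear model if and only if $\rho$ has finite psd rank $m$ on $\mathcal K\times\mathcal K$. In that case there is a model with $\mathcal K'=\mathbb S^m_+$ and $M$ skew-symmetric that has two further properties.*

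*(i) It is strictly feasible whenever some $a\in\operatorname{int}\mathcal K$ has $F(a)+q\in\operatorname{int}\mathcal K$.*

*(ii) Every feasible $(\xi,\eta,y)$ with $\xi=(x,X)$ satisfies*
$$\sup_{a\in\mathcal K}\langle F(a)+q,x-a\rangle\le\langle\xi,\eta\rangle.\tag{4}$$

**Proof** Suppose that a model exists. Each $a\in\mathcal K$ solves (1) for $q=-F(a)$. Lift it to a solution $(\xi_a,\eta_a,y_a)$ of (2), and put $w_a=(\xi_a,y_a)$. Subtracting two of these systems gives

$$\rho(a,b)=\langle w_a-w_b,M(w_a-w_b)\rangle+\langle\xi_a,\eta_b\rangle+\langle\xi_b,\eta_a\rangle.$$

The first term is sos. So are the others, since $\langle\xi,\eta\rangle=\|L(\eta)^{1/2}\xi^{1/2}\|^2$.

Conversely, let $\rho(a,b)=\langle A(a),B(b)\rangle$ with $m$ minimal. Put

$$\xi_a=(a,A(a)),\qquad\eta_a=(F(a),B(a)/2).$$

Then $\langle A(a),B(a)\rangle=0$ and $\langle\xi_a-\xi_b,\eta_a-\eta_b\rangle=0$. By polarization, $\langle\xi,\eta\rangle$ vanishes on the span $\mathcal L$ of the pairs $(\xi_a-\xi_0,\eta_a-\eta_0)$.

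Let $U$ be the projection of $\mathcal L$ to the first component. For pairs in $\mathcal L$, the formula $\langle\eta,\xi'\rangle=-\langle\xi,\eta'\rangle$ defines a skew form on $U$. Hence some skew-symmetric $M_{11}$ satisfies $\eta-M_{11}\xi\in U^\perp$ on $\mathcal L$. Let the columns of $M_{12}$ be a basis of $U^\perp$. The equations of the model are

$$\eta=M_{11}(\xi-\xi_0)+M_{12}y+\eta_0+(q,0),\qquad0=-M_{12}^T(\xi-\xi_0).$$

Every pair $(\xi_a,\eta_a+(q,0))$ satisfies them for some $y$, so solutions of (1) lift. Let $\xi=(x,X)$ and $\eta=(s,S)$ be feasible. Skew-symmetry gives $\langle\xi-\xi_a,\eta-\eta_a-(q,0)\rangle=0$, that is,

$$\langle F(a)+q,x-a\rangle=\langle\xi,\eta\rangle-\langle a,s\rangle-\langle A(a),S\rangle-\tfrac12\langle X,B(a)\rangle.$$

This proves (4). If $\langle\xi,\eta\rangle=0$, let $a$ tend to $x$ along segments in $\mathcal K$ to see that $x$ solves (1).

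By minimality of $m$, the matrices $A(a)$ have no common null vector, and neither do the $B(a)$. Mixing the lift of a strictly feasible point with finitely many other lifts, with small weights, proves (i). ■

**Lemma 3.5** *Some Lipschitz monotone semialgebraic map has no linear model over an orthant.*

**Proof** By [7], there is a closed convex semialgebraic cone $Z\subset\mathbb R^p$ that is not a projection of a spectrahedron. Let $\Pi$ be the projection onto $Z$. Put $F(u,v)=(\Pi(u-v),-\Pi(u-v))$ and $\mathcal K=\mathbb R^{2p}_+$.

A linear model would factor the kernel $\rho$ of $\Pi$. For $x\in Z$ and $y$ in the polar cone $Z^\circ$, this reads $|x|^2-\langle x,y\rangle=\langle A(x),B(y)\rangle$. Hence

$$Z=\{x:\ \exists\,\tau\in\mathbb R,\ X\in\mathbb S^m_+\ \text{ with }\ \tau-\langle x,y\rangle=\langle X,B(y)\rangle\ \text{ for all }y\in Z^\circ\}.$$

Indeed, the condition bounds $\langle x,\cdot\rangle$ from above on $Z^\circ$, which forces $x\in Z$. The equations define an affine subspace, so this contradicts the choice of $Z$. ■

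## 4. Factorization analysis

### 4.1. Kernels comparable to a squared metric

In this subsection, $d$ is a $K$-semialgebraic pseudometric on a $K$-semialgebraic set $Z$. We assume that some kernel $\rho$ over $K$ satisfies $C^{-1}d^2\le\rho\le Cd^2$ on $Z\times Z$. In the next three lemmas, $K=\mathbb R((\Gamma))$ and $R_1,R_2$ are Hahn extensions of $K$.

**Lemma 4.6** *For $x\in Z(R_1)$ there is a $K$-semialgebraic function $T\ge0$ on $Z$ such that*
$$|T(u)-T(u')|\le d(u,u')\le C\,(T(u)+T(u')),\tag{5}$$
*and either $T(x)=0$ or $\operatorname{val}T(x)\notin\Gamma$.*

**Proof** If $T=d(\cdot,u)$ works for some $u\in Z(K)$, we are done. Otherwise use (H1) to write $\rho(x,u)=\sum\alpha_if_i(u)$, with the $\operatorname{val}\alpha_i$ in distinct cosets and the $f_i$ semialgebraic over $K$.

For every $u\in Z(K)$, the term belonging to the coset $\Gamma$ must dominate. After scaling, $\rho(x,u)=(1+o(1))f_0(u)$. Put

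$$T(u)=\inf_{u'\in Z}\big(\sqrt{f_0(u')}+d(u,u')\big).$$

Then $T(u)\asymp d(x,u)$ on $Z(K)$, with uniform constants, and (5) follows.

Suppose that $T(x)\asymp e$ with $0<e\in K$. Then $x$ lies in a set $Z'=\{e/C\le T\le Ce\}$. By (5) and Lemma 2.2(i), $\rho/e^2=\sum a_j(u)b_j(u')$ on $Z'\times Z'$ with bounded factors. For each $\varepsilon$, transfer gives $u\in Z'(K)$ with $|a_j(u)-\operatorname{st}a_j(x)|\le\varepsilon$ for all $j$. Thus

$$\rho(x,u)=\rho(x,u)-\rho(u,u)\le C'\varepsilon e^2,$$

with $C'$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts $d(x,u)\asymp T(u)\ge e/C$. ■

Now let $t\in R_1$ and $s\in R_2$ be positive, have valuations outside $\Gamma$, and define the same cut of $K$. We may assume that $s$ is a monomial. Let $K_1$ be the real closure of $K(t)$, embedded in $R_2$ by $t\mapsto s$. Its value group is $\Gamma+\mathbb Q\operatorname{val}t$.

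Denote the map $\mathcal A\to\bar{\mathcal A}=R_1\otimes_{K_1}R_2$ by a bar. Put $z=s-t$, and define $\partial:\mathcal A\to\bar{\mathcal A}$ by $\partial(a\otimes b)=a\otimes(\theta b/s)$. Then

$$\partial(uv)=\bar u\,\partial v+\bar v\,\partial u,\qquad\partial z=1,\qquad t\,\partial\mathcal B\subset\bar{\mathfrak m}.$$

Let $H_p$ be the real span of the $t^{p-q}s^q$ with $q\in\mathbb Q\cap[0,p]$. A product of sets will denote the span of the products of their elements. Nonnegative univariate polynomials are sums of squares, so substituting $w=v^{2j}$ shows that

$$f\in H_2,\quad f(1,w)\ge0\text{ for all }w>0\quad\Longrightarrow\quad f\text{ is a sum of squares from }H_1.\tag{6}$$

For each real $w>0$, the elements $wt$ and $t$ define the same cut. Hence some amalgam has $s=wt$. In particular, $H_2\cap\mathfrak mH_2=0$.

**Lemma 4.7** *If $k\in\mathcal A$ and $k\lesssim t^2+s^2$ pointwise, then $k\in\mathcal BH_2$.*

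**Proof** Write $k=\sum\kappa_{ij}\alpha_i\otimes\beta_j$ with bases from (H1). Fix an amalgam, and precompose its embeddings with automorphisms from (H2). Up to factors $1+o(1)$, the terms are multiplied by distinct characters. Distinct characters are linearly independent, so for some choice the largest terms do not cancel. The automorphisms preserve valuations. Hence every term is pointwise $\lesssim t^2+s^2$.

Let $a\otimes b$ be a nonzero term. Lemma 2.2(ii), applied over $K_1$, gives $\kappa\in K$ and $q\in\mathbb Q$ with $a\lesssim\kappa t^{2-q}$ and $b\lesssim s^q/\kappa$. If $0\le q\le2$, we are done.

If $q<0$, these bounds give $ab\lesssim t^2$ when $s\ge t$. The termwise bound gives the same when $s\le t$. Thus $a\otimes b\in\mathcal Bt^2$. The case $q>2$ is symmetric. ■

**Lemma 4.8** *If $P\in\mathfrak mH_2$, $\bar P=0$ and $\partial P=0$, then $\varepsilon z^2+P\in\Sigma$ for all $\varepsilon$.*

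**Proof** Let $\mathcal W=\{f\in\mathcal BH_1:\bar f=0\}$ and $H^0=H_1\cap\mathcal W$. For bounded $a\in K_1$, put $\Delta a=a\otimes1-1\otimes a\in\mathfrak m$.

Every $b\in\mathcal B$ with $\bar b=0$ is a $\mathcal B$-combination of such differences. Indeed, the left factors of $b$ generate a torsion-free, hence free, module over the valuation ring of $K_1$. Expand them in a basis and move the coefficients across the tensor sign. What remains is zero, because $\bar b=0$.

We claim that for every bounded $a\in K_1$ there is $\mu\in\mathfrak m$ with

$$\bar\mu=0,\qquad(1+\mu)\sqrt{ts}\,\Delta a\in\mathfrak mH^0.\tag{7}$$

This is trivial for $a\in K$. If $a=\kappa t^q>0$ with $\kappa\in K$ and $q\ne0$, then $a\ll1$. In that case $\Delta a$ is a $\mathcal B$-multiple of $(a^{1/j}\otimes1)(1-(s/t)^{q/j})$, and an integer $j\ge2|q|$ gives (7).

The elements satisfying (7) form a ring closed under inversion of units. They therefore include the valuation ring of $K(t^{\mathbb Q})$. This field has divisible value group and residue field $\mathbb R$, so its henselization is $K_1$. It remains to treat a bounded root $a$ of a polynomial $f$ over that valuation ring with $f'(a)\asymp1$. Expanding $\Delta(f(a))=0$ and dividing by $f'(a)\otimes1$ expresses $(1+\mu)\Delta a$, with $\bar\mu=0$, as a $\mathcal B$-combination of the differences of the coefficients. This proves (7).

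Call $f\in\mathfrak mH_1$ *small* if $f^2\preceq\varepsilon z^2$ for all $\varepsilon$. Small elements form a $\mathcal B$-module. It contains $\mathfrak mH^0$, by (6) and Lemma 2.2(iii). It also contains each $\sqrt{ts}\,\Delta a$, by (7) and $1\preceq2(1+\mu)^2$. Subtracting $\sqrt{ts}$ from each monomial of $H_1$ shows that

$$\mathcal W=\mathcal BH^0+\sum_a\mathcal B\sqrt{ts}\,\Delta a.$$

So every element of $\mathcal W$ is an element of $H^0$ plus a small element.

In the same way, $P$ is a $\mathcal B$-combination of terms $ts\,\Delta a$ and of forms $f\in H_2$ with $\bar f=0$. By (7), the former reduce to the latter modulo $\mathcal W\mathcal W$. Each such $f$ is a real multiple of $z\sqrt{ts}$ plus a form with a double zero at $s=t$, and that form lies in $H^0H^0$. Hence

$$P\in bz\sqrt{ts}+\mathcal W\mathcal W\quad\text{for some }b\in\mathcal B.$$

Applying $\partial$ gives $\bar b=0$, so $P\in\mathcal W\mathcal W$.

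Split each factor into its $H^0$-part and its small part. The products of the $H^0$-parts sum to an element of $H_2\cap\mathfrak mH_2=0$. Every other product has a small factor, and the square of its other factor is $\preceq Cz^2$. The inequality $-2ff'\preceq\varepsilon f^2+f'^2/\varepsilon$ finishes the proof. ■

**Theorem 4.9** *Let $K,R_1,R_2$ be arbitrary, and let $(Z,d)$ be as at the start of this subsection. Suppose that $x\in Z(R_1)$, $y\in Z(R_2)$ and $k\in\mathcal A$ satisfy $0\le k\asymp d(x,y)^2$ pointwise. Then $k\in\Sigma$. In particular, $\rho$ is sos over $K$.*

**Proof** We use induction on $\dim Z$, for all fields at once. Append the factors of $k$ to $x$ and $y$. By compactness, $k$ is a value of a kernel that satisfies the hypothesis on a semialgebraic rectangle. By Lemma 2.3, we may therefore assume that $K,R_1,R_2$ are Hahn fields.

Take $T$ from Lemma 4.6, and put $t=T(x)$ and $s=T(y)$. Pointwise,

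$$c(s-t)^2\le k\le C(t^2+s^2).\tag{8}$$

If $t=s=0$, then $k=0$. Otherwise, if $t=0$ or the cuts of $t$ and $s$ differ, one of them dominates the other in all amalgams. Dividing $k$ by its square gives an element of $\mathcal B$ with positive standard part, which lies in $\Sigma$.

We may thus assume the setting of Lemmas 4.7 and 4.8. Write $k=k_0+k_1$ with $k_0\in H_2$ and $k_1\in\mathfrak mH_2$. By (8), $k_0(1,w)\ge c(w-1)^2$.

If $k_0(1,1)>0$, then $c'(t^2+s^2)\preceq k_0$ for some real $c'>0$, by (6). Also $-k_1\preceq c'(t^2+s^2)$, by (6) and Lemma 2.2(iii). So $k\in\Sigma$.

Assume now that $k_0(1,1)=0$. By (6), $k_0-\frac c2z^2=\sum p_j^2$ with $p_j\in H^0$. Each $\partial p_j$ is real. Put $\kappa=\sum(\partial p_j)^2>0$ and $p=\kappa^{-1}\sum(\partial p_j)p_j$. Then

$$\partial p=1,\qquad k_0-\tfrac c2z^2-\kappa p^2\in\Sigma.$$

Let $\bar v=\partial k=\partial k_1\in\bar{\mathfrak m}t$. Fix an amalgam over $K_1$ and an element $\delta\ll t$ in it. Perturb the embedding of $R_2$ by (H3), with $\zeta=\delta/t$. In the new amalgam,

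$$z=\delta,\qquad k=\bar k+\delta\bar v+\big(\kappa+\tfrac c2+o(1)\big)\delta^2.$$

By (8), $\bar k+\delta\bar v+(\kappa-c/4)\delta^2\ge0$. Choosing $\delta=-\bar v/(2\kappa)$ gives

$$k':=\bar k-\frac{\bar v^2}{4\kappa}\ge\frac{c\,\bar v^2}{16\kappa^2}.$$

Thus $0\le k'\asymp\bar k\asymp d(x,y)^2$ pointwise over $K_1$.

Both $x$ and $y$ lie in the fiber $\{T=t\}$. This fiber has smaller dimension than $Z$, because only finitely many fibers have full dimension and $t\notin K$. In particular, this case cannot occur when $\dim Z=0$. By induction, $k'=\sum\bar f_l^2$. Each $\bar f_l$ is pointwise $o(t)$, so it lies in $\bar{\mathfrak m}t$.

Every element of $\bar{\mathfrak m}t$ has a lift in $\mathfrak mH_1$ that is killed by $\partial$. To find one, take a lift $\mu t$ and subtract $z\mu'$, where $\mu'\in\mathfrak m$ lifts $\partial(\mu t)$. Choose such lifts $f_l$ and $v$. Then

$$P=k_1-\sum f_l^2-pv-\frac{v^2}{4\kappa}$$

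satisfies the hypotheses of Lemma 4.8. Therefore

$$k=\sum f_l^2+\kappa\Big(p+\frac v{2\kappa}\Big)^2+\Big(k_0-\frac c2z^2-\kappa p^2\Big)+\Big(\frac c2z^2+P\Big)\in\Sigma.$$

The last assertion follows from Lemma 2.3(i). ■

For the Euclidean metric we obtain the following.

**Corollary 4.10** *Let $Q=|\xi-\eta|^2$ with $\xi\in R_1^p$ and $\eta\in R_2^p$. If $k\in\mathcal A$ satisfies $k\lesssim Q$ and $k\ge-o(Q)$ pointwise, then $k+\varepsilon Q\in\Sigma$ for all $\varepsilon$.*

### 4.2. Angle-bounded and strongly monotone maps

**Lemma 4.11** *For an angle-bounded monotone polynomial map there is a semialgebraic pseudometric $d$ with $C^{-1}d^2\le\rho\le Cd^2$. The constant depends only on the degree and $\omega$.*

**Proof** In this proof, the implied constants depend only on the degree and $\omega$. Nonnegative polynomials $f$ of bounded degree satisfy $\max_{[-1,1]}f\lesssim\int_0^1f$. Hence (3) gives

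$$\rho(x+\tau v,x)\lesssim\tau^2\rho(x+v,x)\qquad(|\tau|\le1).\tag{9}$$

Angle-boundedness says that $\langle F(x)-F(y),x-z\rangle\le\rho(x,y)+\omega\rho(x,z)$. Take $z=x\pm\tau(u-x)$, use (9), and optimize over $0<\tau\le1$. This gives

$$\langle F(x)-F(y),u-x\rangle^2\lesssim\rho(x,y)\big(\rho(x,y)+\rho(u,x)\big).\tag{10}$$

Expanding $\rho(y,u)$ around $x$ now gives $\rho(y,u)\lesssim\rho(x,y)+\rho(x,u)$. Define

$$\Lambda_z(x)=\sup_u\big[\langle F(x)-F(z),u-z\rangle-\rho(u,z)\big].$$

By (10), only points with $\rho(u,z)\lesssim\rho(x,z)$ matter in the supremum, and $\Lambda_z(x)\lesssim\rho(x,z)$. Taking $u=z+\tau(x-z)$ with a small fixed $\tau$ gives the reverse bound, by (9).

Put $e=\rho(x,z)+\rho(y,z)$. For the relevant $u$, all values of $\rho$ between $x,y,z,u$ are $\lesssim e$. Applying (10) to $u-x$ and to $z-x$ gives $|\Lambda_z(x)-\Lambda_z(y)|\lesssim\sqrt{e\,\rho(x,y)}$. Hence

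$$d(x,y):=\sup_z\big|\sqrt{\Lambda_z(x)}-\sqrt{\Lambda_z(y)}\big|\lesssim\sqrt{\rho(x,y)}.$$

The choice $z=y$ gives the lower bound. ■

Lemma 4.11 transfers to every $K$. Theorem 4.9, Lemma 2.3(iii) and Lemma 3.4 then prove case (b) of the Main Theorem. In case (c), $\rho$ is comparable to $|x-y|^2$, so Theorem 4.9 applies directly.

### 4.3. Cubic maps

A *copy* of a tuple $x$ over $K$ is a tuple that lies in the same $K$-semialgebraic sets. The next lemma is an infinitesimal form of Kurdyka's quasi-convex decomposition [18].

**Lemma 4.12** *Let $x',x''\in\Omega^p$ be copies of $x$, and let $\tau\in\Omega$ with $0\le\tau\le1$. Some extension of $\Omega$ contains a copy of $x$ equal to $x'+\tau(x''-x')+o(\tau|x''-x'|)$.*

**Proof** We use induction on the transcendence degree of $x'$ over $K$. A Hahn extension of $K$ can be amalgamated with $\Omega$ so that $x'$ and $x''$ remain copies of each other over it. Indeed, finitely many of the required conditions can always be met inside $K$. So assume that $K=\mathbb R((\Gamma))$, $x=x'$ and $x'\notin K^p$.

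Let $x_0\in K^p$ be the part of the series $x'$ with exponents in $\Gamma$. For a copy $w$, put $t(w)=|w-x_0|$. Then $\operatorname{val}t(w)\notin\Gamma$, and $w=x_0+t(w)(u+o(1))$ with one real vector $u$ for all copies.

For every $\hat t$ in the cut of $t(w)$ there is a copy $\hat w$ with

$$t(\hat w)=\hat t,\qquad\hat w-w=(\hat t-t(w))(u+o(1)).$$

If $\hat t-t(w)\ll t(w)$, this follows from (H3). Otherwise any copy with $t(\hat w)=\hat t$ works.

Move $x''$ in this way to a copy $\tilde x$ with $t(\tilde x)=t(x')$. The displacement is $\lesssim|x''-x'|$. Now $\tilde x$ is a copy of $x'$ over the real closure of $K(t(x'))$, so the induction hypothesis applies to $x',\tilde x$. Move the resulting point so that $t$ changes by $\tau(t(x'')-t(x'))$. ■

Call a monotone map $F$ of degree at most three over $K$ *normalized* if its cubic part $F_3$ has bounded coefficients and $\langle F_3(h),h\rangle\ge\|h\|_\infty^4$. Fix such a map. Let $J_2$ be the quadratic part of $J$, with polarization $J_2(\cdot,\cdot)$. Differentiating $F_3$ gives

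$$J_2(u)[u]=3\langle F_3(u),u\rangle,\qquad J_2(u)[k]+J_2(k)[u]=2J_2(u,k)[u,k].\tag{11}$$

Let $\Theta(x)=J(x)^{1/2}$. Denote its eigenvalues by $a_1(x)\ge\dots\ge a_n(x)$, and choose a $K$-semialgebraic orthonormal eigenbasis $e_i(x)$.

The quadratic $\tau\mapsto J(x+\tau\xi)[e_i\pm e_j]$ is nonnegative, and its leading coefficient is $\lesssim|\xi|^2$. Its discriminant gives

$$(\partial_\xi J)[e_i,e_j]\lesssim(a_i+a_j)|\xi|.\tag{12}$$

As in [19], it follows that $\Theta$ and the $a_i$ are Lipschitz with a real constant. Indeed, $(\partial_\xi\Theta)_{ij}=(\partial_\xi J)_{ij}/(a_i+a_j)$ when $J$ is definite, and the general case is a limit.

We will show that $\rho$ is sos over $K$. **Suppose, to the contrary, that $\rho(x,y)\notin\Sigma$ for some $x\in R_1^n$ and $y\in R_2^n$.**

**A separating functional.** For a finite-dimensional $K$-subspace $S\subset R_1$, the sums of squares from $S\otimes R_2$ form a closed semialgebraic cone over $R_2$. It is closed because, by Lemma 2.2(ii), no nonzero positive semidefinite Gram matrix represents zero.

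Separate $\rho(x,y)$ from these cones and take an ultraproduct over $S$. We obtain a field $R\supset R_2$ and an $R$-linear map $\Psi:\mathcal A=R_1\otimes_KR\to R$ with

$$\Psi(\Sigma)\ge0,\qquad\Psi(\rho(x,y))<0.$$

Functionals of this kind were used by Bodirsky, Kummer and Thom [20]. We may enlarge $R$ freely. Put $h=x-y$. By Cauchy-Schwarz, $\Psi(1)$ and $\Psi(|h|^4)$ are positive. Normalize $\Psi(1)=1$, and put $\nu=\Psi(|h|^4)^{1/4}$.

**A base point.** The relation $\nu\ll|h|$ cannot hold pointwise. If it did, Corollary 4.10 would give $\Psi(|h|^2)\ge2\nu^2$, contrary to Cauchy-Schwarz. By compactness, some copy $y'$ of $x$ therefore minimizes $\operatorname{st}(|y'-y|/\nu)$ among all copies in extensions of $R$. Enlarge $R$ to contain it, and put

$$g=x-y',\qquad\alpha=y'-y,\qquad h=g+\alpha.$$

Let $\lambda=|\alpha|$ if $\alpha\ne0$. Otherwise choose any $0<\lambda\ll\nu$. In both cases $\lambda\lesssim\nu$.

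From now on, $\Theta$, $a_i$ and $e_i$ without an argument are taken at $y'$, and we use the basis $e_i$. Put $b_i=a_i+\lambda$. Since $y'$ is a copy of $x$, the entries of $e_i(x)-e_i$ lie in $\mathfrak m$.

**Tangent spaces.** For $a\in R$ with $a\gtrsim\lambda$ and $a>0$, let $Z_a\subset\mathbb R^n$ be the set of values $\operatorname{st}(g/a)$ in the amalgams where $g\lesssim a$. Let $U_a$ be its span, and put $U=U_\lambda$.

By Lemma 4.12, $Z_a$ is convex. It contains $0$, and it contains $\operatorname{st}(g/|g|)$ whenever $a\ll|g|$. Hence $U_a$ shrinks as $a$ grows, and a polynomial that vanishes on $Z_a$ vanishes on $U_a$.

Apply the same facts to the tuple $(x,\Theta(x),a_1(x),\dots,a_n(x))$. By the Lipschitz property, its span at scale $\lambda$ is a graph over $U$. So there are real linear maps $E$, with symmetric matrix values, and $da_i$ such that, pointwise,

$$\Theta(x)=\Theta+E(g)+o(|g|+\lambda),\qquad a_i(x)=a_i+da_i(g)+o(|g|+\lambda).\tag{13}$$

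Write $J(y'+\xi)=\Theta^2+J_1(\xi)+J_2(\xi)$, with $J_1$ linear. By (12), the matrix $W(\xi)=J(y'+\xi)-(\Theta+E(\xi))^2$ has entries

$$W_{ij}=(b_i+b_j)\ell_{ij}+m_{ij},$$

where the $\ell_{ij}$ are linear forms and the $m_{ij}$ are quadratic forms, all with bounded coefficients. When such a form is evaluated on real vectors, we take its standard part. The same convention applies to $J_2$ and $F_3$.

At a scale $a\gtrsim\lambda$, let $I=\{i:a\ll a_i\}$ and let $L$ be the set of remaining indices. For real $\xi$, define

$$Y(\xi)=\operatorname{st}\big(\Theta_{II}^{-1}J_1(\xi)_{IL}\big),\qquad G(\xi)=\operatorname{st}\big(a^{-2}J(y'+a\xi)_{LL}\big)-Y(\xi)^TY(\xi).$$

Let $l$ be the first index in $L$, and put

$$\varphi(\xi)=\operatorname{st}(a_l/a)+da_l(\xi),\qquad D=\operatorname{diag}\big(\operatorname{st}(a_j/a_l)\big)_{j\in L}.$$

If $a_l=0$, put $D=0$. If $L$ is empty, the statements about these objects are void.

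**Lemma 4.13** *(i) $\ell_{ij}$ vanishes on $U$, and $m_{ij}$ vanishes on $U_{b_i+b_j}$.*

*(ii) $G(\xi)$ is positive semidefinite for all real $\xi$, and $Y=E_{IL}$ on $U$.*

*(iii) On $U_a$ we have $\operatorname{st}(\Theta_{LL}/a)+E_{LL}=\varphi D$ and $G=\varphi^2D^2$.*

**Proof** Put $b=b_i+b_j$. By (13), $W_{ij}(g)\ll(|g|+\lambda)(|g|+b)$ pointwise.

Consider the amalgams with $g\lesssim\lambda$. Dividing by $b\lambda$ shows that $\ell_{ij}+\operatorname{st}(\lambda/b)m_{ij}$ vanishes on $Z_\lambda$. So its linear part vanishes on $U$. Next consider the amalgams with $g\lesssim b$, and divide by $b^2$. This shows that $m_{ij}$ vanishes on $U_b$, which proves (i).

In $J(y'+a\xi)$, divide row and column $i$ by $a_i$ for $i\in I$, and by $a$ for $i\in L$. The standard part is a positive semidefinite matrix with the identity in block $II$ and $Y(\xi)$ in block $IL$. Its Schur complement is $G(\xi)$. Together with (i), this proves (ii). It also gives

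$$G=\big(\operatorname{st}(\Theta_{LL}/a)+E_{LL}\big)^2\quad\text{on }U_a.$$

Finally, take an amalgam with $g\lesssim a$, and let $i,j\in L$. Then $\Theta(x)e_j\lesssim a$ and $e_i(x)=e_i+o(1)$. Hence $\Theta(x)_{ij}=a_i(x)\delta_{ij}+o(a)$. The ratios $a_i(x)/a_l(x)$ have the same standard parts as at $y'$, and all these eigenvalues vanish if $a_l=0$. By (13), the first identity in (iii) holds on $Z_a$, and hence on $U_a$. ■

**Null elements.** Put

$$N=\Psi(|\Theta h|^2)+\nu^4,\qquad\mathbb Ef=\operatorname{st}(\Psi(f)/N).$$

Call $f\in\mathcal A$ *finite* if $\Psi(f^2)\lesssim N$, and *null* if $\Psi(f^2)\ll N$. By Cauchy-Schwarz, $\mathbb E$ vanishes on the product of a finite element and a null element. Since $\Psi(|g|^4)\lesssim\nu^4$, quadratic forms in $(g,\lambda)$ with bounded coefficients are finite.

Call $v\in\mathcal A^n$ *admissible* if its entries are linear forms in $(g,\lambda)$ with bounded coefficients and every $b_iv_i$ is finite. The vector $h$ is admissible.

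If a linear form $\ell$ with bounded coefficients vanishes on $U_a$, then $\ell(g)\ll|g|+a$ pointwise. Corollary 4.10 gives $\ell(g)^2\preceq\varepsilon(|g|^2+a^2)$. Hence, for admissible $v$,

$$\ell\text{ vanishes on }U_{b_i}\quad\Longrightarrow\quad\ell(g)v_i\text{ is null}.\tag{14}$$

**Lemma 4.14** *For $\beta\in R^n$ with $\beta\lesssim\lambda$, there is a real matrix $B$ such that*
$$\mathbb E\,J(y'+\beta+\tau g)[v]=\mathbb E\,\big|(\Theta+\tau E(g)+\lambda B)v\big|^2$$
*for all real $\tau$ and all admissible $v$. Here $\Theta+\tau E(g)$ is padded with zero rows. In particular, the left side is a nonnegative real number.*

**Proof** First we show that $\mathbb E\,W(\tau g)[v]=0$. Let $b_i\ge b_j$. By Lemma 4.13(i), the $(i,j)$ term is a sum of products of two kinds:

* $(b_iv_i)(\ell(g)v_j)$, with $\ell$ vanishing on $U$;
* $(\ell(g)v_i)(\ell'(g)v_j)$, with $\ell$ vanishing on $U_{b_i}$.

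By (14), each is a product of a finite element and a null element.

Now work at the scale $a=\lambda$, and put $\beta_0=\operatorname{st}(\beta/\lambda)$. Suppose that $u\in U$ and $da_l(u)=0$. By Lemma 4.13(iii), the quadratic part of $G$ vanishes at $u$. Then $\tau\mapsto G(\xi+\tau u)$ is affine and positive semidefinite, so it is constant.

For $\xi\in U$, the matrix $G(\beta_0+\xi)$ therefore depends only on $w=da_l(\xi)$. A positive semidefinite matrix polynomial in one variable is a sum of squares [21], so

$$G(\beta_0+\xi)=(B_1+wB_2)^T(B_1+wB_2),\qquad B_2^TB_2=D^2.$$

This is also true, trivially, if $w$ vanishes on $U$. After an orthogonal change of rows, $B_2$ is $D$ padded with zeros.

Let $B$ have zero columns in $I$. In the columns $L$, give it the entries $Y(\beta_0)$ in the rows $I$, and $B_1-\operatorname{st}(\Theta_{LL}/\lambda)$ in the other rows. The matrix

$$J(y'+\beta+\xi)-(\Theta+E(\xi)+\lambda B)^T(\Theta+E(\xi)+\lambda B)-W(\xi)$$

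is affine in $\xi$. Its entries have the form $c_{ij}+\lambda\ell'_{ij}(\xi)$, where $\ell'_{ij}$ has bounded coefficients. By (12), Lemma 4.13 and the choice of $B$:

* for $i,j\in I$, we have $c_{ij}\lesssim\lambda(b_i+b_j)$;
* for $i\in I$ and $j\in L$, we have $c_{ij}\ll\lambda b_i$;
* for $i,j\in L$, we have $c_{ij}\ll\lambda^2$, and $\ell'_{ij}$ vanishes on $U$.

For $i\in I$, the element $\lambda v_i$ is null. With (14), this shows that $\mathbb E$ vanishes on every term $(c_{ij}+\lambda\ell'_{ij}(\tau g))v_iv_j$. ■

By Lemma 4.14, the polynomial $\tau\mapsto\mathbb E\,J(y+\tau h)[h]$ is nonnegative. By (3), its integral over $[0,1]$ is $\mathbb E\rho(x,y)\le0$. Hence

$$\mathbb E\,J(y+\tau h)[h]=0\qquad\text{for all real }\tau.\tag{15}$$

**Lemma 4.15** $\lambda^4\ll N$.

**Proof** Suppose not. Then $\lambda=|\alpha|\asymp\nu$ and $N\asymp\lambda^4$. Let $S=\operatorname{diag}(\lambda/b_i)$. For real $\tau$ and $w\in\mathbb R^n$, the vector $\tau h-\lambda Sw$ is admissible. By (3) and Lemma 4.14,

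$$f(\tau,w)=\mathbb E\,\rho(y+\tau h,\ y+\lambda Sw)$$

is a nonnegative real polynomial. With $F_y(\xi)=F(y+\xi)-F(y)$, the kernel here equals

$$\rho(y+\tau h,y)+\rho(y+\lambda Sw,y)-\tau\langle F_y(\lambda Sw),h\rangle-\langle F_y(\tau h),\lambda Sw\rangle.$$

By (15), the first term contributes nothing to $f$. The coefficients of $\tau^3$ and $\tau^2$ in $f$ are therefore linear in $w$, and nonnegativity forces them to vanish. The coefficient of $\tau$ must then vanish too. Its cubic part in $w$ gives

$$\langle F_3((\operatorname{st}S)w),\hat h\rangle=0,\qquad\hat h:=\mathbb E(\lambda^3h).$$

If $\lambda\ll b_i$, then $\lambda h_i$ is null, so $\hat h_i=0$. Thus $\hat h$ lies in the range of $\operatorname{st}S$. It follows that $\langle F_3(\hat h),\hat h\rangle=0$, so $\hat h=0$.

On the other hand, every copy of $x$ has distance at least $(1-o(1))\lambda$ from $y$. By Lemma 4.12, this forces $\langle\alpha,g\rangle\ge-o(|g|^2+\lambda^2)$ pointwise. Otherwise a step of length $\varepsilon\lambda$ from $y'$ in the direction of $g$ would give a closer copy. Corollary 4.10 now gives $\Psi(\langle\alpha,h\rangle)\ge(1-o(1))\lambda^2$. This contradicts $\hat h=0$. ■

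**Theorem 4.16** *For every normalized monotone map of degree at most three over $K$, the kernel $\rho$ is sos over $K$.*

**Proof** We complete the argument by contradiction. By Lemma 4.15, $\lambda^2$ and all $\lambda g_j$ are null. By (15) and Lemma 4.14 at $\tau=0,1$, the entries of $\Theta h$ and $E(g)g$ are null. By (15) at $\tau=1$, so are the entries of $\Theta(x)h$. In particular, $N\asymp\Psi(|g|^4)$. Hence

$$P=\mathbb E(|g|^2gg^T)$$

is a nonzero positive semidefinite real matrix. By (14) with $v=h$, its $j$-th column lies in $U_{b_j}\subset U$.

Let $i$ be the first index with $P_{ii}>0$, and let $u$ be the $i$-th column of $P$. We work at the scale $a=b_i$. Then $u\in U_a$, and $P$ is supported on the indices $j\ge i$, all of which lie in $L$. Let $G_2$ be the quadratic part of $G$. We claim that

$$G_2(u)[u]=da_l(u)^2|Du|^2=0.\tag{16}$$

If $a_l=0$ or $a_i\ll a_l$, then $Du=0$. Otherwise put $t=a_l(x)\asymp a_i(x)$ and $s=a_l\asymp a_i$. The elements $t\langle e_i(x),h\rangle$ and $sh_i$ are null. Split $t-s=f_1+f_2$, where $f_1=t-\sqrt{ts}$ and $f_2=\sqrt{ts}-s$. By (6) and Corollary 4.10,

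$$f_1^2\preceq\varepsilon(t-s)^2+C_\varepsilon t^2,\qquad f_2^2\preceq\varepsilon(t-s)^2+C_\varepsilon s^2,\qquad f_1^2\preceq(t-s)^2\preceq C|g|^2.$$

So $f_1\langle e_i(x),h\rangle$, $f_2h_i$ and $f_1\langle e_i(x)-e_i,h\rangle$ are null. Hence $(t-s)h_i$ is null. By (13) and Corollary 4.10, $da_l(g)g_i$ is null as well. Thus $da_l(u)=0$, which proves (16).

Let $k$ be any real vector supported on $L$. The polynomial $\tau\mapsto G_2(u+\tau k)[u-\tau k]$ is nonnegative and vanishes at $0$. Its second-order coefficient gives

$$4G_2(u,k)[u,k]\le G_2(u)[k]+G_2(k)[u].$$

On the block $LL$ we have $J_2=Y^TY+G_2$. Substituting this into (11) yields

$$\langle Y(u)u,Y(k)k\rangle\ge|Y(u)k|^2+|Y(k)u|^2-\langle Y(u)k,Y(k)u\rangle\ge0.$$

By (11) and (16), also $|Y(u)u|^2=3\langle F_3(u),u\rangle>0$.

Write $P=\sum_jk_jk_j^T$ with $k_1=u/\sqrt{P_{ii}}$. All $k_j$ lie in $U$ and are supported on $L$. Since $E(g)g$ is null, $\sum_jE(k_j)k_j=0$. By Lemma 4.13(ii), the rows $I$ of this equation say that $\sum_jY(k_j)k_j=0$. But the inner product of this sum with $Y(u)u$ is positive.

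This contradiction shows that $\rho(x,y)\in\Sigma$ for all $x,y$. Lemma 2.3(i) completes the proof. ■

**Proof of the Main Theorem** Cases (b) and (c) were proved in Section 4.2, and the counterexample is Lemma 3.5. Sums are covered because psd rank is subadditive. It remains to prove (a).

Let $F$ be a real monotone map of degree at most three. Its cubic part is monotone. Suppose first that $p(h)=\langle F_3(h),h\rangle>0$ for $h\ne0$. Choose a matrix $V$ of maximal determinant among those whose columns satisfy $p\le1$. Replacing $F$ by $V^TF(V\cdot)$ does not change the psd rank of $\rho$ on $\mathbb R^n\times\mathbb R^n$. Afterwards $p(h)\ge\|h\|_\infty^4$ by Cramer's rule, and $p(e_i)\le1$ for the standard basis vectors $e_i$.

The coefficients of $F_3$ are now bounded in terms of $n$. Otherwise a rescaled limit would be a nonzero monotone homogeneous cubic map $\Phi$ with $\Phi_i(e_i)=0$ for all $i$. Monotonicity between $w$ and $\tau e_i$ gives

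$$\langle\Phi(w),w\rangle-\tau\Phi_i(w)-\tau^3\langle\Phi(e_i),w\rangle\ge0\qquad\text{for all }\tau,w.$$

This forces $\Phi=0$. Theorem 4.16 and Lemma 2.3(iii) therefore bound the psd rank by a number $m(n)$.

In general, apply this to $F+\varepsilon|x|^2x$ for $0<\varepsilon\le1$. After division by $(1+|x|^4)(1+|y|^4)$, these kernels are bounded by one constant $C$. We rescale their factorizations in the spirit of [22].

In a minimal factorization, some average of the $B(y)$ is definite, so the closed convex hull of the $A(x)$ is compact. It also contains a definite matrix. Transform its element of maximal determinant to the identity. Then $\operatorname{tr}A(x)\le m(n)$ by optimality, and $\operatorname{tr}B(y)\le C$. A pointwise ultrafilter limit as $\varepsilon\to0$ gives a factorization of $\rho$ of order at most $m(n)$. Lemma 3.4 gives the model. ■

### 4.4. Complexity analysis

Consider a monotone MSLCP over a cone of rank $r'$. Start the full NT-step method of [1] at a strictly feasible point $(\xi^0,\eta^0,y^0)$ whose proximity measure is at most $1/2$. By [1, Section 4.2], it reaches a feasible point with $\langle\xi,\eta\rangle\le\varepsilon$ in $O(\sqrt{r'}\log(\langle\xi^0,\eta^0\rangle/\varepsilon))$ iterations. Together with Lemma 3.4, this gives the following.

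**Corollary 4.17** *Let $F$ be monotone and satisfy (a), (b) or (c), and let (1) be strictly feasible. Then the model of Lemma 3.4 is strictly feasible. From a starting point as above, the method finds $x\in\mathcal K$ with $\sup_{a\in\mathcal K}\langle F(a)+q,x-a\rangle\le\varepsilon$ in*
$$O\Big(\sqrt{r+m}\,\log\frac{\langle\xi^0,\eta^0\rangle}{\varepsilon}\Big)$$
*iterations. The number $m$ does not depend on $q$. In case (a), it is at most $m(n)$.*

## 5. Concluding remarks

We have shown that monotone MSLCPs model exactly the complementarity problems given by globally monotone cubic maps, by angle-bounded monotone polynomial maps, and by Lipschitz strongly monotone semialgebraic maps. Some hypothesis is needed. The map in Lemma 3.5 has no model, although adding any positive multiple of the identity gives a map that has one.

The results have three limits. We have not settled general monotone polynomial maps of degree five or more. We have not treated polynomial maps that are monotone only on $\mathcal K$. Finally, the bound $m(n)$ comes from compactness, so Corollary 4.17 is not a polynomial-time bound in $n$.

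## References

1. Zangiabadi, M., Mansouri, H., Pirhaji, M.: A path-following feasible interior-point algorithm for mixed symmetric cone linear complementarity problems. J. New Res. Math. 1(4) (2016)
2. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity 1 (1997)
3. Lin, Y., Yoshise, A.: A homogeneous model for mixed complementarity problems over symmetric cones. Vietnam J. Math. 35 (2007)
4. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
5. Juditsky, A., Nemirovski, A.: On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. arXiv:2102.01002 (2021)
6. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. 122 (2010)
7. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2 (2018)
8. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. 5 (2021)
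9. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
10. Ahmadi, A.A., Parrilo, P.A.: A complete characterization of the gap between convexity and sos-convexity. SIAM J. Optim. 23 (2013)
11. Brezis, H., Browder, F.E.: Nonlinear integral equations and systems of Hammerstein type. Adv. Math. 18 (1975)
12. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)
13. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
14. Marker, D.: Model Theory: An Introduction. Springer (2002)
15. Kaplansky, I.: Maximal fields with valuations. Duke Math. J. 9 (1942)
16. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43 (1991)
17. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013)
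18. Kurdyka, K.: On a subanalytic stratification satisfying a Whitney property with exponent 1. Lecture Notes in Math. 1524, Springer (1992)
19. Phillips, R.S., Sarason, L.: Elliptic-parabolic equations of the second order. J. Math. Mech. 17 (1968)
20. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)
21. Choi, M.D., Lam, T.Y., Reznick, B.: Real zeros of positive semidefinite forms I. Math. Z. 171 (1980)
22. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. 153 (2015)
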